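# Greedy block Kaczmarz methods for the matrix equation $AXB=C$ converge to an optimal design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy row selection is observed to accelerate the block Kaczmarz method for $AXB=C$, but upper bounds on convergence factors cannot tell how large the gain is. We determine it for every fixed matrix $A$ and every admissible step size, when the singular values of $B$ tend to zero and the solution is rough and isotropic. A Gaussian solution with $\sigma_j(B)=j^{-b}$, $b>1/2$, is a typical case. We prove that the rows chosen by the maximal weighted residual method (ME-MWRBK) distribute themselves according to an optimal experimental design in the sense of Kiefer. Its iteration count is therefore asymptotically that of the best sampling distribution, and its speed-up over the randomized and cyclic methods is an explicit ratio of matrix means. The greedy randomized methods have the same limit once their relaxation factor exceeds an explicit threshold. Finally, no row selection rule, even one that knows the solution, can asymptotically save more than $3.6\%$ of the iterations of ME-MWRBK.

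*Key words:* Greedy block Kaczmarz method; Matrix equation; Optimal design; Ill-posed problem

*AMS subject classification:* 15A24; 62K05; 65F10

## 1. Introduction

For $A\in\mathbb R^{m\times p}$, $B\in\mathbb R^{q\times n}$ and $C\in\mathbb R^{m\times n}$, consider the consistent matrix equation
$$AXB=C. \tag{1.1}$$
In image restoration and other inverse problems its coefficient matrices discretize smoothing operators, so they are large and have many small singular values. Row-action methods are attractive for such problems. Their main design question is which row to use next.

For linear systems, the classical Kaczmarz method takes the rows cyclically, and Strohmer and Vershynin [4] sample them according to their norms. Bai and Wu [5, 6] restrict the sampling to rows with large residuals. Xing, Bao and Li [3] gave a randomized block Kaczmarz method (ME-RBK) for (1.1). Wang, Liu and Qu [1] then studied the cyclic method (ME-BK) and introduced a greedy randomized method (ME-GRBK), a version with relaxation factor $\theta$ (ME-RGRBK), and a deterministic version (ME-MWRBK); see also the revision [2].

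The greedy bounds in [1] coincide with the bound for ME-RBK unless some residual row vanishes exactly. The experiments, however, show a clear gain that hardly depends on $\theta$. In one test of [1, Table 6], ME-RBK takes $19586.8$ iterations on average, and the three greedy methods take $15947.7$, $15947.0$ and $15946.0$. This raises three questions. What is the true speed-up? Why can $\theta$ be irrelevant? Could another rule do much better?

For linear systems, the upper bound for the maximal residual rule is known to be at least as good as the corresponding bounds for fixed sampling distributions [7, 8], and the rule of Bai and Wu has a pathwise bound [9]. Tight worst-case bounds for the cyclic order are given in [10]. Exact average-case dynamics for orders that do not use the residual are obtained in [11, 12]. Dai, Soltanalian and Pelckmans [13] related the choice of sampling probabilities to optimal experimental design and computed them in advance. To our knowledge, neither the limiting row frequencies nor the exact speed-up of a greedy method for (1.1) has been determined for a general $A$.

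We answer the three questions when $B$ is ill-conditioned and the iteration is stopped before its smallest singular value matters, as is usual for ill-posed problems. The joint decay of the singular values and the solution is described by one index $r$ (Assumption 2.2). Let $\Phi_r(M)$ be the power mean of order $r$ of the eigenvalues of $M$. For $0\le r<1$, the main results are as follows.

- The average of the projectors onto the rows selected by ME-MWRBK converges to the matrix $M_r$ that maximizes $\Phi_r$ over all convex combinations of the row projectors. The speed-up over ME-RBK converges to
$$\frac{\Phi_r(M_r)}{\Phi_r(A^TA/\|A\|_F^2)}\ \ge\ 1,$$
and we characterize the case of equality.
- Every realization of ME-RGRBK has the same limit and the same asymptotic iteration count when $\theta\ge\theta_*$. The threshold $\theta_*$ is explicit, and it is less than one whenever $A$ has full row rank.
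- Every row selection rule needs asymptotically at least $96.4\%$ of the iterations of ME-MWRBK.

No assumption is made on the shape, rank or conditioning of $A$, and the step size is not required to be small. For smoother solutions, with $r<0$, we obtain the exact limit only for $r$ near zero. For the other negative $r$ we show that ME-MWRBK is within a factor $e$ of the best sampling distribution.

Section 2 fixes the notation and the setting. Section 3 treats the cyclic and randomized methods, and Section 4 the greedy methods. Section 5 gives the lower bound for arbitrary rules. Section 6 contains examples, and Section 7 concludes.

## 2. Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The matrix $A$ is fixed, has no zero row and has rank $d$. We identify its row space with $\mathbb R^d$ and put
$$a_i=\frac{A_{i,:}^T}{\|A_{i,:}\|},\qquad P_i=a_ia_i^T,\qquad \pi_i=\frac{\|A_{i,:}\|^2}{\|A\|_F^2}.$$
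For a probability vector $w$, let $M(w)=\sum_iw_iP_i$, and let $\mathcal M$ be the set of these matrices. In particular $M(\pi)=A^TA/\|A\|_F^2$ on the row space.

All methods start from $X^0=0$, use a fixed step size $0<\alpha<2/\|B\|^2$, and iterate
$$X^{k+1}=X^k+\frac{\alpha}{\|A_{i_k,:}\|^2}A_{i_k,:}^TR^k_{i_k,:}B^T,\qquad R^k=C-AX^kB. \tag{2.1}$$
With the weighted residuals $z_i^k=\|R_{i,:}^k\|^2/\|A_{i,:}\|^2$, the rules of [1, 3] are the following.

- ME-BK takes $i_k=(k\bmod m)+1$.
- ME-RBK draws $i_k$ independently from $\pi$.
- ME-RGRBK draws $i_k$ from the rows satisfying
$$z_i^k\ge\theta\max_lz_l^k+(1-\theta)\sum_l\pi_lz_l^k. \tag{2.2}$$
ME-GRBK is the case $\theta=1/2$ and ME-MWRBK is the case $\theta=1$. The probabilities used within (2.2) will play no role.

For $r<1$ and a positive semidefinite $M$, define
$$\Phi_r(M)=\Big(\frac1d\operatorname{tr}M^r\Big)^{1/r}\quad(r\ne0),\qquad \Phi_0(M)=(\det M)^{1/d}.$$
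The value is $0$ if $r\le0$ and $M$ is singular. We use the equivalence theorem of optimal design [14, 15].

**Lemma 2.1.** *The function $\Phi_r$ has a unique maximizer $M_r$ on $\mathcal M$, and $M_r$ is positive definite. A positive definite $M=M(w)$ equals $M_r$ if and only if*
$$a_i^TM^{r-1}a_i\le\operatorname{tr}M^r,\qquad i=1,\dots,m. \tag{2.3}$$
*In that case equality holds whenever $w_i>0$.*

Let $\sigma_1\ge\dots\ge\sigma_\ell>0$ be the nonzero singular values of $B$, with left singular vectors $u_j$. Let $X_*=A^+CB^+$ be the least-norm solution, and put
$$\omega_j=\alpha\sigma_j^2\in(0,2),\qquad x_j=X_*u_j,\qquad e_j^k=(X_*-X^k)u_j.$$
Then (2.1) gives
$$e_j^k=T_k(\omega_j)x_j,\qquad T_k(\omega)=(I-\omega P_{i_{k-1}})\cdots(I-\omega P_{i_0}),$$
$$\mathcal E_k:=\|X^k-X_*\|_F^2=\sum_j\|e_j^k\|^2,\qquad \alpha z_i^k=\sum_j\omega_j(e_j^k)^TP_ie_j^k. \tag{2.4}$$
Thus (2.1) runs many relaxed Kaczmarz iterations, with different relaxation parameters and one common index sequence. Since
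$$\|(I-\omega P_i)v\|^2=\|v\|^2-\omega(2-\omega)v^TP_iv, \tag{2.5}$$
the error $\mathcal E_k$ is nonincreasing.

We consider a family of increasingly fine discretizations. Infinite sequences $\sigma_j\downarrow0$ and $x_j\in\mathbb R^d$ are given, and the equation of rank $\ell$ uses their first $\ell$ terms.

**Assumption 2.2.** The series $\sum_j\sigma_j^2\|x_j\|^2$ converges. There are $r<1$ and a positive measurable function $\varphi$ such that, as $u\downarrow0$,
$$\sum_{j:\,\sigma_j^2\le u}\sigma_j^2x_jx_j^T=\varphi(u)\,(I+o(1)),\qquad \frac{\varphi(yu)}{\varphi(u)}\to y^{1-r}\quad(y>0).$$

This is a deterministic condition. For a standard Gaussian solution and $\sigma_j=j^{-b}$ with $b>1/2$, it holds almost surely with $r=1/(2b)$; see Example 6.1. It is in force throughout, and from now on sums over $j$ run over $j\le\ell$.

A limit in $k$ always means $k\to\infty$ with $k\sigma_\ell^2\to0$. Precisely,
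$$\limsup F=\lim_{\varepsilon\downarrow0}\ \sup\{F:\ 1/\varepsilon\le k\le\varepsilon/\sigma_\ell^2\},$$
where the supremum also runs over $\ell$ and over the index sequences under discussion. We write
$$y_j=k\omega_j,\qquad N_k=k\alpha\,\varphi\big(1/(k\alpha)\big).$$
The sequence $N_k$ is regularly varying with index $r$.

**Lemma 2.3.** *(a) Fix $Y>0$. Uniformly over any bounded equicontinuous family of matrix functions $F$ on $[0,Y]$,*
$$\frac1{N_k}\sum_{y_j\le Y}y_j\,x_j^TF(y_j)x_j=(1-r)\int_0^Y\operatorname{tr}F(y)\,y^{-r}dy+o(1).$$

*(b) For every $c>0$, $\ \lim_{Y\to\infty}\limsup N_k^{-1}\sum_{y_j>Y}e^{-cy_j}\|x_j\|^2=0$.*

*(c) Let $c>\max(0,-r)$ and $b\in\mathbb R$. Suppose that, for each fixed $k$, $U_k$ is bounded above uniformly in $\ell$ and in the index sequence. If*
$$U_{k+1}\le(1-c/k)U_k+(b+o(1))N_k/k,$$
*then $\limsup U_k/N_k\le b/(c+r)$.*

**Proof.** Assumption 2.2 gives $N_k^{-1}\sum_{y_j\le y}y_jx_jx_j^T\to y^{1-r}I$ for every $y>0$. The omitted terms $j>\ell$ are negligible because they have $y_j\le k\alpha\sigma_\ell^2\to0$. Approximating $F$ uniformly by step functions proves (a).

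Potter's bound [20, Theorem 1.5.6] and the convergence of $\sum\sigma_j^2\|x_j\|^2$ give $\sum_{y_j\le y}y_j\|x_j\|^2\le KN_ky^{2-r}$ for all $y\ge1$ and all large $k$, with a constant $K$. Summing over dyadic intervals proves (b).

For (c), divide the recursion by $\prod_{s=k_0}^{k}(1-c/s)$, which is asymptotic to a constant times $k^{-c}$, and sum from a large fixed $k_0$. Karamata's theorem [20, Theorem 1.5.11] gives $\sum_{s\le k}s^{c-1}N_s\sim k^cN_k/(c+r)\to\infty$, and the claim follows. □

The functions to which we apply (a) are built from $y\mapsto T_k(y/k)$. By the product rule, this function and all its derivatives have norm at most $1$ on $[0,2k]$, for every index sequence. Hence (a) applies even when the indices depend on the $x_j$.

To count iterations, we parametrize the tolerance by
$$G(t)=\sum_je^{-2t\omega_j}\|x_j\|^2,\qquad \mathrm{IT}(t)=\min\{k:\mathcal E_k\le G(t)\}.$$
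The function $G$ decreases from $\|X_*\|_F^2$ to $0$ and does not depend on the selection rule. Ratios of $\mathrm{IT}(t)$ therefore compare methods at equal error. Limits in $t$ mean $t\to\infty$ with $t\sigma_\ell^2\to0$. Since $\mathcal E_k$ is monotone, for every $c>0$,
$$\begin{aligned}\limsup\frac{\mathcal E_k-G(ck)}{N_k}<0\ &\Longrightarrow\ \limsup\frac{\mathrm{IT}(t)}t\le\frac1c,\\ \liminf\frac{\mathcal E_k-G(ck)}{N_k}>0\ &\Longrightarrow\ \liminf\frac{\mathrm{IT}(t)}t\ge\frac1c.\end{aligned} \tag{2.6}$$

Finally, for $M\succeq0$ and $c>0$,
$$J(M,c):=\int_0^\infty\big(\operatorname{tr}e^{-2yM}-de^{-2cy}\big)\frac{dy}{y^{1+r}}=2^r\Gamma(1-r)\frac{dc^r-\operatorname{tr}M^r}{r}. \tag{2.7}$$
At $r=0$ the value is $d\log c-\log\det M$, and it is $+\infty$ if $r\le0$ and $M$ is singular. In every case $J(M,c)$ has the sign of $c-\Phi_r(M)$.

## 3. The iteration counts of the ME-BK and ME-RBK methods

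The empirical design of an index sequence is
$$S_k=\frac1k\sum_{s<k}P_{i_s}\in\mathcal M.$$

**Lemma 3.1.** *Let $M\in\mathcal M$, $0<\omega<2$, $y=k\omega$ and $\delta_k=\max_{1\le s\le k}\frac sk\|S_s-M\|$. Then*
$$\big\|T_k(\omega)-(I-\omega M)^k+y(S_k-M)\big\|\le3y^2\delta_k. \tag{3.1}$$

**Proof.** Put $Q=I-\omega M$, $Y_0=0$ and $Y_s=s(S_s-M)$, so that $Y_{s+1}-Y_s=P_{i_s}-M$. Telescoping and summation by parts give
$$\begin{aligned}T_k-Q^k&=-\omega\sum_{s=0}^{k-1}Q^{k-1-s}(Y_{s+1}-Y_s)T_s\\&=-\omega Y_kT_{k-1}-\omega\sum_{s=1}^{k-1}Q^{k-1-s}\big(QY_sT_{s-1}-Y_sT_s\big).\end{aligned}$$
The matrices $Q$ and $T_s$ are contractions, and $\|Q-I\|$ and $\|T_s-T_{s-1}\|$ are at most $\omega$. Each term of the last sum therefore has norm at most $2\omega k\delta_k$. Together with $\|T_{k-1}-I\|\le\omega k$, this proves (3.1). □

**Lemma 3.2.** *Suppose that $S_k\to M\succ0$ and*
$$\lim_{Y\to\infty}\limsup\frac1{N_k}\sum_{y_j>Y}\|e_j^k\|^2=0. \tag{3.2}$$
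*Then $\mathrm{IT}(t)/t\to1/\Phi_r(M)$.*

**Proof.** Fix $c>0$. We have $\mathcal E_k-G(ck)=\sum_jy_jx_j^TF_k(y_j)x_j$, where
$$F_k(y)=\frac{T_k(y/k)^TT_k(y/k)-e^{-2cy}I}{y}. \tag{3.3}$$
The numerator vanishes at $0$ and has uniformly bounded first and second derivatives. So the $F_k$ are bounded and equicontinuous on every $[0,Y]$.

By Lemma 3.1, $T_k(y/k)\to e^{-yM}$. Lemma 2.3(a), (b) and (3.2) now yield
$$\frac{\mathcal E_k-G(ck)}{N_k}\to(1-r)J(M,c).$$
The conclusion follows from (2.6) and (2.7). □

**Theorem 3.3.** *Let $r<1$. For ME-BK, $\mathrm{IT}(t)/t\to1/\Phi_r(\frac1m\sum_iP_i)$. If the rows are drawn independently from a distribution $w$ with $M(w)\succ0$, then $\mathrm{IT}(t)/t\to1/\Phi_r(M(w))$ in probability.*

**Proof.** For ME-BK, $S_k\to\frac1m\sum_iP_i$. By (2.5), $\|T_m(\omega)\|<1$ for $0<\omega<2$, because no nonzero vector of $\mathbb R^d$ is orthogonal to all rows. Also $T_m(\omega)=I-\omega\sum_iP_i+O(\omega^2)$. Hence $\|T_m(\omega)\|\le e^{-c\omega}$ on $(0,\omega_1]$ for some $c>0$, and Lemma 2.3(b) gives (3.2).

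For independent sampling, $S_k\to M(w)$ by the strong law of large numbers. By (2.5),
$$\mathbb E\|e_j^k\|^2\le\exp\big(-(2-\omega_1)\lambda_{\min}(M(w))\,y_j\big)\|x_j\|^2.$$
Thus (3.2) holds in expectation, and the limits in the proof of Lemma 3.2 hold in probability. □

**Remark 3.4.** The best sampling distributions are those with $M(w)=M_r$. The usual convergence bound suggests maximizing $\lambda_{\min}(M(w))$ instead [13], which is the limiting criterion $r\to-\infty$.

## 4. The limit of the ME-GRBK, ME-RGRBK and ME-MWRBK methods

If $T_k(y/k)$ could be replaced by $e^{-yS_k}$, then $z_i^k$ would be asymptotically proportional to $a_i^TS_k^{r-1}a_i$. ME-MWRBK would then be the sequential construction of optimal designs that goes back to Wynn [16]. This replacement is not available, because the factors do not commute and $S_k$ is not yet known to converge.

Instead, we compare the greedy iteration directly with the gradient iteration that has the optimal weights. The comparison is modelled on the contraction property of subgradient flows [17].

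Define the threshold
$$\theta_*=1-\max_{w:\,M(w)=M_r}\ \min_i\frac{w_i}{\pi_i}\ \in[0,1]. \tag{4.1}$$

**Theorem 4.1.** *Let $0\le r<1$ or, more generally, $-\lambda_{\min}(M_r)/(72d)\le r<1$. Let $\theta_*\le\theta\le1$. Uniformly over all index sequences allowed by (2.2),*
$$\frac1k\sum_{s<k}P_{i_s}\to M_r,\qquad\frac{\mathrm{IT}(t)}t\to\frac1{\Phi_r(M_r)}. \tag{4.2}$$
*In particular, (4.2) holds for ME-MWRBK and every $A$.*

**Proof.** Write $M=M_r$ and $\lambda=\lambda_{\min}(M)$. By (4.1), $M=M(w)$ for some $w=(1-\theta)\pi+\theta w'$, where $w'$ is a probability vector. So (2.2) implies $z_{i_k}^k\ge\sum_iw_iz_i^k$. By (2.4), this reads
$$\sum_j\omega_j(e_j^k)^T(P_{i_k}-M)e_j^k\ge0. \tag{4.3}$$
This is the only property of the rule that we use.

*Step 1: a one-step inequality.* Define
$$f_j^k=\begin{cases}(I-\omega_jM)^kx_j,&\omega_j\le1/2,\\0,&\omega_j>1/2,\end{cases}\qquad\Delta_j^k=e_j^k-f_j^k,$$
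$$D_k=\sum_{\omega_j\le1/2}\|\Delta_j^k\|^2+\sum_{\omega_j>1/2}\frac{\|\Delta_j^k\|^2}{2-\omega_j}.$$
Fix $j$ and $k$, drop these indices, and write $P=P_{i_k}$. If $\omega\le1/2$, the next value of $\Delta$ is $\Delta^+=\Delta-\omega(Pe-Mf)$. Expanding the square gives
$$\|\Delta^+\|^2-\|\Delta\|^2=-\omega\Delta^T(P+M)\Delta-\omega e^T(P-M)e+\omega f^T(P-M)f+\omega^2\|Pe-Mf\|^2.$$
Since $Pe-Mf=P\Delta+(P-M)f$ and $\|P-M\|\le1$, the last term is at most $\omega\Delta^TP\Delta+2\omega^2\|f\|^2$.

If $\omega>1/2$, then by (2.5) the corresponding term of $D_k$ changes by exactly
$$-\omega e^TPe=-\omega\Delta^TM\Delta-\omega e^T(P-M)e.$$

Summing over $j$ and using (4.3), we obtain
$$D_{k+1}\le D_k-\lambda\sum_j\omega_j\|\Delta_j^k\|^2+\sum_j\omega_j(f_j^k)^T(P_{i_k}-M)f_j^k+2\sum_j\omega_j^2\|f_j^k\|^2. \tag{4.4}$$

*Step 2: optimality of the design controls the last two sums.* We have $\|f_j^k\|\le e^{-\lambda y_j}\|x_j\|$. For each $i$, Lemma 2.3(a), (b) give
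$$\begin{aligned}\frac k{N_k}\sum_j\omega_j(f_j^k)^T(P_i-M)f_j^k&\to(1-r)\int_0^\infty\operatorname{tr}\big((P_i-M)e^{-2yM}\big)y^{-r}dy\\&=2^{r-1}\Gamma(2-r)\big(a_i^TM^{r-1}a_i-\operatorname{tr}M^r\big).\end{aligned}$$
By (2.3), this limit is nonpositive. In the same way, the last sum in (4.4) is $O(N_k/k^2)$. Therefore
$$D_{k+1}\le D_k-\lambda\sum_j\omega_j\|\Delta_j^k\|^2+o(N_k/k). \tag{4.5}$$

*Step 3: the columns with small $y_j$ measure the distance from $S_k$ to $M$.* Let $\delta=\limsup\|S_k-M\|\le1$. Then also $\limsup\delta_k=\delta$, with $\delta_k$ as in Lemma 3.1. For $0<\eta\le1/3$ put
$$D_k(\eta)=\sum_{y_j\le\eta}\|\Delta_j^k\|^2,\qquad\kappa(\eta)=\frac{1-r}{2-r}\,\eta^{2-r}.$$
By Lemma 2.3(a), $N_k^{-1}\sum_{y_j\le\eta}y_j^2x_jx_j^T\to\kappa(\eta)I$. For $y_j\le\eta$, (3.1) gives
$$\|\Delta_j^k+y_j(S_k-M)x_j\|\le3\eta\,\delta_k\,y_j\|x_j\|. \tag{4.6}$$
In particular $\|\Delta_j^k\|\le2\delta_ky_j\|x_j\|$, so
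$$\limsup D_k(\eta)/N_k\le4d\,\kappa(\eta)\,\delta^2. \tag{4.7}$$

In the other direction, take $\eta_0=1/(6\sqrt d)$. The triangle inequality and (4.6) give
$$\sqrt{D_k(\eta_0)/N_k}\ge\sqrt{\kappa(\eta_0)}\,\big(\|S_k-M\|_F-\delta_k/2\big)-o(1).$$
Since $D_k\ge D_k(\eta_0)$, it follows that
$$\limsup D_k/N_k\ge\kappa(\eta_0)\,\delta^2/4. \tag{4.8}$$

*Step 4: closing the estimates.* Fix $\eta\le1/3$ with $\lambda\eta+r>0$. For large $k$,
$$\sum_j\omega_j\|\Delta_j^k\|^2\ge\frac\eta k\big(D_k-D_k(\eta)\big).$$
Inserting this and (4.7) into (4.5) gives
$$D_{k+1}\le\Big(1-\frac{\lambda\eta}k\Big)D_k+\big(4d\lambda\eta\,\kappa(\eta)\delta^2+o(1)\big)\frac{N_k}k.$$
For fixed $k$, $D_k$ is uniformly bounded. Indeed, $\|\Delta_j^k\|\le2k\omega_j\|x_j\|$ when $\omega_j\le1/2$, and only finitely many $\omega_j$ exceed $1/2$. Lemma 2.3(c) therefore yields
$$\limsup\frac{D_k}{N_k}\le\frac{\lambda\eta}{\lambda\eta+r}\,4d\,\kappa(\eta)\,\delta^2. \tag{4.9}$$
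Comparing (4.8) with (4.9), we find
$$\delta^2\le16d\Big(\frac\eta{\eta_0}\Big)^{2-r}\frac{\lambda\eta}{\lambda\eta+r}\,\delta^2.$$

If $r\ge0$, the coefficient on the right is less than one for small $\eta$. If $-\lambda/(72d)\le r<0$, take $\eta=1/(36d)$; the coefficient is then at most $32/36$. In both cases $\delta=0$, which is the first assertion.

Now (4.9) gives $D_k=o(N_k)$. Since $\|e_j^k\|^2\le2\|f_j^k\|^2+2\|\Delta_j^k\|^2$ and $\sum_j\|\Delta_j^k\|^2\le2D_k$, condition (3.2) follows from Lemma 2.3(b). Lemma 3.2 gives the second assertion. □

**Corollary 4.2.** *Under the assumptions of Theorem 4.1,*
$$\frac{\mathrm{IT}_{\text{ME-RBK}}(t)}{\mathrm{IT}_{\text{ME-RGRBK}}(t)}\to\frac{\Phi_r(M_r)}{\Phi_r(M(\pi))}\quad\text{in probability}. \tag{4.10}$$
*The limit equals one if $a_i^T(A^TA)^{r-1}a_i$ is independent of $i$, and it is greater than one otherwise. For ME-BK, (4.10) holds with $\pi$ replaced by the uniform distribution.*

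**Proof.** Combine Theorems 3.3 and 4.1. All $\pi_i$ are positive, so Lemma 2.1 shows that $M(\pi)=M_r$ exactly when $a_i^TM(\pi)^{r-1}a_i$ is constant. □

The next result bounds the threshold for matrices of full row rank.

**Theorem 4.3.** *Let $A$ have full row rank and let $0\le r<1$. Let $\rho_i>0$ be the distance from $a_i$ to the span of the other rows. Then the optimal weights $w$ are unique, and*
$$w_i\ge\frac{\rho_i^{2r/(1-r)}}m,\qquad\theta_*\le1-\min_i\frac{\rho_i^{2r/(1-r)}}{m\pi_i}<1.$$
*For $\theta\ge\theta_*$, the frequency with which ME-RGRBK selects row $i$ converges to $w_i$.*

**Proof.** The $P_i$ are linearly independent. So $w$ is unique, and the convergence of the frequencies follows from (4.2). All $w_i$ are positive because $M_r$ is nonsingular.

Let $K_{il}=\sqrt{w_iw_l}\,a_i^Ta_l$. This matrix has the same eigenvalues as $M_r$, and $(K^{-1})_{ii}=1/(w_i\rho_i^2)$. Equality in (2.3) and Jensen's inequality give
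$$w_i\operatorname{tr}M_r^r=w_ia_i^TM_r^{r-1}a_i=(K^r)_{ii}\ge\big((K^{-1})_{ii}\big)^{-r}=w_i^r\rho_i^{2r}.$$
Since $\operatorname{tr}M_r=1$, we have $\operatorname{tr}M_r^r\le m^{1-r}$. Both bounds follow. □

**Remark 4.4.** By Theorems 3.3 and 4.1, sampling from the optimal weights reproduces the greedy iteration count without maintaining the residual. These weights depend only on $A$ and $r$. They do not depend on $\alpha$ or on any other feature of $B$ and $C$.

**Remark 4.5.** Isotropy is needed to identify the limit with an optimal design, but not for its existence. Let $0\le r<1$, and replace $I$ in Assumption 2.2 by any $W\succ0$. Put
$$Z(M)=\int_0^\infty e^{-yM}We^{-yM}y^{-r}dy.$$
There is a positive definite $M\in\mathcal M$ with $\operatorname{tr}((P_i-M)Z(M))\le0$ for all $i$.

To see this, let $\mathcal M_\varepsilon=(1-\varepsilon)\mathcal M+\varepsilon M(\pi)$. Brouwer's theorem gives a fixed point $M_\varepsilon$ of the map that projects $M+Z(M)$ onto $\mathcal M_\varepsilon$. It satisfies $\operatorname{tr}((M'-M_\varepsilon)Z(M_\varepsilon))\le0$ for all $M'\in\mathcal M_\varepsilon$. Taking $M'=M(\pi)$ bounds $\operatorname{tr}M_\varepsilon^{r-1}$ by a constant times $\operatorname{tr}M_\varepsilon^r\le d$. Any limit point as $\varepsilon\downarrow0$ is therefore positive definite and has the required property.

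With this $M$ in place of $M_r$, the proof of Theorem 4.1 gives $S_k\to M$. Only $\eta_0$ and the constants in (4.7)–(4.9) change.

For the values of $r$ and $\theta$ not covered by Theorem 4.1, we have a bound that loses an absolute constant. Let
$$c_r=(1-r)\Gamma(1-r)^{1/r},\qquad c_0=e^{\gamma},$$
where $\gamma$ is Euler's constant. The inequality $\log x-\Gamma'(x)/\Gamma(x)<1/x$ shows that $r\log c_r$ has derivative less than one. Hence $c_r<e$ for all $r<1$.

**Theorem 4.6.** *For every $r<1$ and $0\le\theta\le1$, every index sequence allowed by (2.2) satisfies*
$$\limsup\frac{\mathrm{IT}(t)}t\le\frac{c_r}{\Phi_r(M)},\qquad M=\theta M_r+(1-\theta)M(\pi).$$

**Proof.** Inequality (4.3) holds for this $M$. Fix $0<c<\Phi_r(M)/c_r$, and put $\eta=(1-r)/2$, $v_j=2/(2-\omega_j)$ and
$$U_k=\sum_jv_j\big(\|e_j^k\|^2-e^{-2cy_j}\|x_j\|^2\big).$$
For fixed $k$, $U_k\le2ck\sum_jv_j\omega_j\|x_j\|^2$ is uniformly bounded above. From (2.5), (4.3) and $1-e^{-2c\omega}\le2c\omega$, we get
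$$\frac k2\Big[U_{k+1}-\Big(1-\frac{2\eta}k\Big)U_k\Big]\le\sum_j\Big[(e_j^k)^T(\eta v_jI-y_jM)_+e_j^k-v_j(\eta-cy_j)e^{-2cy_j}\|x_j\|^2\Big],$$
where $(\cdot)_+$ is the positive part of a symmetric matrix.

The positive part vanishes for $y_j$ beyond a fixed bound. The $j$th summand has the form $y_jx_j^TF(y_j)x_j$, with $F$ bounded and equicontinuous on compact intervals, because its two parts cancel at $y=0$. Also $\operatorname{tr}(T^THT)\le\operatorname{tr}H$ for a contraction $T$ and $H\succeq0$. By Lemma 2.3(a), (b), the right-hand side is therefore at most $((1-r)L+o(1))N_k$, where
$$L=\int_0^\infty\big[\operatorname{tr}(\eta I-yM)_+-d(\eta-cy)e^{-2cy}\big]\frac{dy}{y^{1+r}}=\frac{d(c\,c_r)^r-\operatorname{tr}M^r}{2r\eta^r}.$$
The evaluation is direct for $r<0$ and extends analytically to $r<1$. The choice of $c$ gives $L<0$.

Since $2\eta+r=1$, Lemma 2.3(c) yields $\limsup U_k/N_k<0$. Finally,
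$$\mathcal E_k-G(ck)\le U_k+\sum_j(v_j-1)e^{-2cy_j}\|x_j\|^2=U_k+O(N_k/k).$$
Apply (2.6) and let $c\uparrow\Phi_r(M)/c_r$. □

## 5. A lower bound for all row selection rules

A general rule may change its frequencies over time and exploit the order of the factors. Optimality among sampling distributions therefore does not by itself give optimality among all rules. The following lemma limits the possible gain. It is a relaxed form of Gao's quantum union bound [18], and the argument follows the idea of O'Donnell and Venkateswaran [19]. Put
$$g(x)=\max\Big\{\frac{1-x}{1+x},\,0\Big\}.$$

**Lemma 5.1.** *Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $S_k$. For every index sequence and $0<\omega<2$,*
$$\|T_k(\omega)\|_F^2\ge\sum_{l=1}^dg\Big(\frac{k\omega\mu_l}{2-\omega}\Big)^2.$$

**Proof.** Let $v$ be a unit eigenvector of $S_k$ with eigenvalue $\mu$. Put $h=\|T_kv\|$ and $\beta_s=a_{i_s}^TT_sv$. By (2.5), $\omega(2-\omega)\sum_{s<k}\beta_s^2=1-h^2$. Moreover,
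$$1-h\le v^T(v-T_kv)=\omega\sum_{s<k}(a_{i_s}^Tv)\beta_s.$$
The Cauchy–Schwarz inequality gives
$$(1-h)^2\le\frac{k\omega\mu}{2-\omega}(1-h^2),$$
and hence $h\ge g(k\omega\mu/(2-\omega))$. Sum the squares over an orthonormal eigenbasis. □

Define $C_r$ by
$$\int_0^\infty\big(g(x)^2-e^{-4C_rx}\big)\frac{dx}{x^{1+r}}=0. \tag{5.1}$$
The integral increases strictly with $C_r$ and is positive for large values. It is negative at $C_r=1$, because $g(x)^2=e^{-4\operatorname{artanh}x}<e^{-4x}$ on $(0,1)$ and $g=0$ on $[1,\infty)$. So $C_r>1$ is well defined.

**Theorem 5.2.** *Let $r<1$. Uniformly over all index sequences, including those chosen with knowledge of $X_*$,*
$$\liminf\frac{\mathrm{IT}(t)}t\ge\frac1{C_r\Phi_r(M_r)}. \tag{5.2}$$
*For $0\le r<1$ we have $C_r\le C_0=e^{2-\gamma}/4<1.0372$, and consequently*
$$\liminf\frac{\mathrm{IT}(t)}{\mathrm{IT}_{\text{ME-MWRBK}}(t)}\ge4e^{\gamma-2}>0.964. \tag{5.3}$$

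**Proof.** Fix $c>C_r\Phi_r(M_r)$. Take a sequence of instances along which $(\mathcal E_k-G(ck))/N_k$ tends to its lower limit. By compactness we may assume that $S_k\to M\in\mathcal M$ along it. Let $\mu_l$ be the eigenvalues of $M$.

Discard the nonnegative terms of $\mathcal E_k$ with $y_j>Y$. Apply Lemma 2.3(a) to the functions (3.3), and then Lemma 5.1. The lower limit is at least
$$(1-r)\int_0^Y\Big(\sum_lg(y\mu_l/2)^2-de^{-2cy}\Big)\frac{dy}{y^{1+r}}-\epsilon(Y).$$
Here $\epsilon(Y)$ accounts for the tail of $G$ and tends to zero by Lemma 2.3(b).

Let $Y\to\infty$. By (5.1) and a change of variable, $g(y\mu_l/2)^2$ may then be replaced by $e^{-2C_r\mu_ly}$ in the integral. The result is $(1-r)J(C_rM,c)$. It is positive, because $\Phi_r(C_rM)\le C_r\Phi_r(M_r)<c$. Now (2.6) proves (5.2).

At $r=0$, the integral in (5.1) equals
$$-\int_0^1\frac{4\,dx}{(1+x)^2}+\log(4C_0)+\gamma=-2+\log(4C_0)+\gamma,$$
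which gives the value of $C_0$.

Since $\operatorname{artanh}(x)/x$ increases from $1$ to $\infty$, the function $H(x)=g(x)^2-e^{-4C_0x}$ changes sign exactly once, from positive to negative, at some $x_0$. For $0<r<1$ it follows that
$$\int_0^\infty H(x)\frac{dx}{x^{1+r}}=\int_0^\infty H(x)\big(x^{-r}-x_0^{-r}\big)\frac{dx}x>0.$$
Thus $C_r<C_0$. Combining (5.2) with Theorem 4.1 gives (5.3). □

**Remark 5.3.** For $r=1/2$, (5.1) gives $C_{1/2}=(\pi+4)^2/(16\pi)\approx1.0147$, so the possible saving is below $1.5\%$. These bounds concern the choice of rows in (2.1) at a given $\alpha$. They do not restrict methods that use momentum or preconditioning.

## 6. Examples

The examples in this section are analytic.

**Example 6.1.** Let $x_j=j^{-a}\xi_j$, where the $\xi_j$ are independent standard Gaussian vectors. The case $a=0$ arises when $C=AXB$ is generated from a standard Gaussian $X$, as in the tests of [1].

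- If $\sigma_j=j^{-b}$ with $b>0$ and $a+b>1/2$, then Assumption 2.2 holds almost surely with $r=(1-2a)/(2b)$. Thus $0\le r<1$ for all spectra from white noise ($a=0$) to $1/f$ noise ($a=1/2$).
- If $\sigma_j=\exp(-j^c)$ with $0<c<1$, it holds almost surely with $r=0$ for every $a$. This includes solutions whose norm stays bounded as $\ell\to\infty$.

In both cases, each weight $\sigma_j^2j^{-2a}$ with $j\ge J$ is at most a fraction $O(J^{-\epsilon})$ of the sum of these weights, for some $\epsilon>0$. Bernstein's inequality and the Borel–Cantelli lemma allow $\xi_j\xi_j^T$ to be replaced by $I$. Comparison with an integral then gives the index.

**Example 6.2.** Let the rows of $A$ be the coordinate vectors of $\mathbb R^d$, with the first one repeated $\nu$ times. Then $M_r=I/d$. For $0<r<1$, the speed-up (4.10) is
$$\frac{\nu+d-1}{d}\Big(\frac d{\nu^r+d-1}\Big)^{1/r},$$
which tends to $d^{1/r-1}$ as $\nu\to\infty$. This is the largest possible value in rank $d$, since $d^{-1/r}\le\Phi_r\le1/d$ on $\mathcal M$.

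**Example 6.3.** Let $A$ have full row rank and let $r=0$. Then $\det M(w)$ is proportional to $\prod_iw_i$, so the greedy frequencies converge to $1/m$. ME-MWRBK and ME-BK have the same asymptotic iteration count. Their speed-up over ME-RBK is the ratio of the arithmetic mean to the geometric mean of the squared row norms, whatever the angles between the rows. ME-GRBK has this same count whenever no squared row norm exceeds twice the mean.

**Example 6.4.** A separable image blur has the form (1.1), and periodic boundary conditions make $A$ circulant. By symmetry, $a_i^T(A^TA)^{r-1}a_i$ is then constant, so $M_r=M(\pi)$ and $\theta_*=0$. Under Assumption 2.2 with $0\le r<1$, all five methods have the same asymptotic iteration count. In this setting any advantage of greedy selection is of lower order.

## 7. Conclusions

For an ill-conditioned $B$ and a rough isotropic solution, the greedy block Kaczmarz method solves an optimal design problem for the rows of $A$ while it solves (1.1). This gives its exact speed-up over the cyclic and randomized methods. It also shows that the relaxation factor is asymptotically irrelevant above $\theta_*$, and that other selection rules can save at most $3.6\%$ of the iterations.

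The results are asymptotic, with $A$ fixed and $1\ll k\ll\sigma_\ell^{-2}$. They do not cover the final linear phase, which the tables of [1] reach, or a $B$ of small fixed rank, as in the color model of [1]. Three questions remain open:

- Does (4.2) hold for all negative $r$?
- What is the limit when $\theta<\theta_*$?
- Can the constant $C_r$ be replaced by one for $0\le r<1$?
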